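\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newcommand{\bac}{\backslash}
\newcommand{\seb}{\subseteq}
\newcommand{\cP}{{\cal P}}
\newcommand{\cW}{{\cal W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\trianglerighteq}

\begin{document}
\mainmatter

\title{On the Equivalence of Weightedness and Linear Programming\\in Simple, Regular and Decisive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The standard polynomial test of whether a simple game is weighted ends by solving a linear program. We study when this step can be avoided.
If every minimal winning coalition has at most three players, we prove that the game is weighted iff it has no trade of length two, a condition on six players at a time.
With four players per coalition, the problem is as hard as linear programming itself.
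Recognizing weighted games and majority games from their minimal winning coalitions is $P$-complete, the latter even for regular decisive games.
For regular games given by shift-minimal winning coalitions of at most $r$ players, with $r\geq 4$ fixed, weightedness and linear feasibility are equivalent under nearly linear time reductions.
For regular games given by types of players, with multiplicities in binary, weightedness has a strongly polynomial algorithm iff linear feasibility has one, and this remains true for decisive games.
\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} describes a voting rule by saying which coalitions of players win. The game is {\em weighted} if the rule can be implemented by giving each player a number of votes and fixing a quota. It is a {\em majority game} if it is also {\em decisive}, i.e. if exactly one side wins in every division of the players. The recognition of weighted games, known in switching theory as {\em threshold synthesis}, has been studied for more than sixty years \cite{Elg61,TZ99,CH11}.

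In \cite{PS85} Peled and Simeone proved that weightedness can be decided in polynomial time from the minimal winning coalitions. Their algorithm tests regularity and generates the maximal losing coalitions, both by combinatorial means, and then solves a linear program. Whether a purely combinatorial procedure can replace this last step is a long-standing question; see \cite[Chapter 9]{CH11} and \cite{SSW12}. For games of {\em rank} two, whose minimal winning coalitions have at most two members, the answer is positive: it suffices to exclude {\em trades} between two winning coalitions \cite{CH77}. The natural extensions of this theory to hypergraphs are not equivalent to one another \cite{RRST85}, and for general games no bound on the length of the trades suffices \cite{TZ95,GS11}.

In \cite{PR13} Polym\'eris and Riquelme gave a similar algorithm for majority games. They noted that its linear program is superfluous for up to eight players, since regularity and decisiveness then imply weightedness. They also argued that a regular game should be measured by its {\em shift-minimal} winning coalitions. The decisiveness part of their study is now well understood. It is quasi-polynomial also under the smaller measure, as a case of dualization in distributive lattices \cite{Elb20}, and for simple games the order of the exponent is known under the Exponential Time Hypothesis \cite{KKW26,EGR26}. Here we ask how much of the difficulty of linear programming is left in the remaining step, once the game is known to be regular and decisive. We prove that all of it is left, and we find the rank at which the difficulty begins.

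\begin{itemize}
\item A game of rank at most three is weighted iff it has no trade of length two (Theorem \ref{thm-three}).
\item Every open rational polyhedral cone in the positive orthant is a linear image of the cone of strictly increasing weights of a regular game of rank four (Lemma \ref{lem-normal} and Theorem \ref{thm-univ}). Recognizing weighted games of rank four is $P$-complete, and so is recognizing majority games among the regular decisive games (Theorem \ref{thm-P}). In both classes the shortest trade can be exponentially long (Corollary \ref{cor-trade}).
\item For regular games of rank at most $r$ given by their shift-minimal winning coalitions, with $r\geq4$ fixed, weightedness and linear feasibility reduce to each other in nearly linear time (Theorem \ref{thm-linear}).
\item For regular games given by types with binary multiplicities, a strongly polynomial test of weightedness exists iff one exists for linear feasibility, even if the games are decisive (Theorem \ref{thm-strong}). The latter question is the integer form of Smale's ninth problem \cite{Sma98}.
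\end{itemize}

So a combinatorial recognition algorithm for rank four would be a combinatorial algorithm for all linear programs. Equivalences of this kind are known for two-commodity flow \cite{Ita78,DKZ22}. The particular difficulty with games is that {\em every} coalition must be declared winning or losing. A reduction cannot impose just the inequalities it wants: it has to decide all the other comparisons too, without knowing a solution.

Section 2 contains the definitions. Section 3 treats rank three and Section 4 treats rank four. In Section 5 we prove the two equivalences for economically specified games. Section 6 lists some remaining questions.

%----------------------------------
\section{Simple games, shifts and trades}

We follow the notation of \cite{PR13}.

\begin{definition}
A {\em simple game} is a pair $\Gamma=(A,\cW)$, where $A=\{n,\ldots,1\}$ and the family $\cW\seb\cP(A)$ of {\em winning} coalitions is closed under supersets. The other coalitions are {\em losing}. The {\em rank} of $\Gamma$ is the largest size of a member of $\mu(\cW)$, the family of minimal winning coalitions. The game is:
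\begin{itemize}
\item {\em strong}, if at least one of $X$ and $A\bac X$ wins for every $X$, and {\em decisive}, if exactly one does;
\item {\em weighted}, if it has a {\em threshold criterion} $(q,p)$, i.e. a quota $q$ and weights $p(a)\geq0$ such that $X$ wins iff $p(X):=\sum_{a\in X}p(a)\geq q$;
\item a {\em majority game}, if it is weighted and decisive.
\end{itemize}
\end{definition}

The two games in which all coalitions win or all lose are weighted. So we assume that $\emptyset$ loses and $A$ wins.

\begin{definition}
We call $a$ {\em stronger} than $b$ if $a>b$. A game is {\em regular} if a winning coalition stays winning when a member is replaced by a stronger non-member. Let $h_s(X):=|\{a\in X; a\geq s\}|$. The {\em shift order} is defined by $X\seb'Z$ iff $h_s(X)\leq h_s(Z)$ for all $s$.
\end{definition}

A game is regular iff $\cW$ is closed upwards in the shift order. It is then determined by the family $\mu'(\cW)$ of its shift-minimal winning coalitions \cite[Section 5]{PR13}.

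\begin{definition}
A {\em trade of length} $k\geq1$ consists of winning coalitions $X_1,\ldots,X_k$ and losing coalitions $Y_1,\ldots,Y_k$, with repetitions allowed, such that each player lies in as many $X_i$ as $Y_j$.
\end{definition}

\begin{example}
The regular game with $\mu'(\cW)=\{\{6,2,1\},\{5,4,3\}\}$ has rank three. The following trade shows that it is not weighted.
\begin{flushleft}
\begin{tabular}{|l|l|}\hline
$A$ & $654321$\\\hline
$X_1$ & $100011$\\
$X_2$ & $011100$\\\hline
$Y_1$ & $100100$\\
$Y_2$ & $011011$\\\hline
\end{tabular}
\end{flushleft}
\end{example}

We use two classical facts \cite{Elg61,TZ92,TZ99}.

\begin{lemma}\label{lem-trade}
A simple game is weighted iff it has no trade. If it has no trade of length two, then it is regular for some ordering of the players.
\end{lemma}

Two players are {\em interchangeable} if exchanging them preserves $\cW$. A threshold criterion is {\em strict} if $0<p(1)<\cdots<p(n)$ and no coalition has weight exactly $q$.

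\begin{lemma}\label{lem-strict}
A weighted regular game has a strict threshold criterion.
\end{lemma}

\begin{proof}
The criteria form a convex set, so we may average $p$ over each class of interchangeable players. If $u<v$ are not interchangeable, then by regularity replacing $u$ by $v$ turns some losing coalition into a winning one, so $p(u)<p(v)$. Hence $p$ is nondecreasing. Now lower $q$ slightly and add $\eps a$ to each $p(a)$, with $\eps>0$ small.\qed
\end{proof}

To pass to decisive games we use the usual self-dualization with two new players; see for instance \cite{FK96}.

\begin{definition}
The {\em completion} $\widehat\Gamma$ of $\Gamma=(A,\cW)$ has two new players $\alpha>\beta$, stronger than those of $A$. A coalition containing both wins, and a coalition containing neither loses. For $S\seb A$, the coalition $S\cup\{\alpha\}$ wins iff $S\in\cW$, and $S\cup\{\beta\}$ wins iff $A\bac S\notin\cW$.
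\end{definition}

\begin{lemma}\label{lem-compl}
If $\Gamma$ is regular and strong, then $\widehat\Gamma$ is regular and decisive, and it is weighted iff $\Gamma$ is. Its minimal (shift-minimal) winning coalitions are among $\{\alpha,\beta\}$, the sets $X\cup\{\alpha\}$ with $X$ minimal (shift-minimal) winning in $\Gamma$, and the sets $(A\bac Y)\cup\{\beta\}$ with $Y$ maximal (shift-maximal) losing in $\Gamma$.
\end{lemma}

\begin{proof}
Monotonicity, decisiveness and the last statement are immediate. Shifts inside $A$ preserve winning because $\Gamma$ is regular. Replacing a member of $A$ by $\alpha$ or $\beta$ in a winning coalition gives a coalition containing both. Replacing $\beta$ by $\alpha$ preserves winning because $\Gamma$ is strong.

A criterion $(Q,p)$ of $\widehat\Gamma$ gives the criterion $(Q-p(\alpha),p)$ of $\Gamma$. Conversely, a strict criterion $(q,p)$ of $\Gamma$ extends to $\widehat\Gamma$ by taking a large quota $Q$ and
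\begin{equation}\label{eq-compl}
p(\alpha):=Q-q,\qquad p(\beta):=Q+q-p(A).
\end{equation}
Indeed, $p(S\cup\{\alpha\})-Q=p(S)-q$ and $p(S\cup\{\beta\})-Q=q-p(A\bac S)$.\qed
\end{proof}

%----------------------------------
\section{Weightedness in games of rank three}

Until Theorem \ref{thm-three}, let $\Gamma$ have rank at most three and no trade of length two. By Lemma \ref{lem-trade} we may take it to be regular. We may also assume that player $1$ never affects the outcome, since adding such a player changes neither the hypotheses nor weightedness.

For $c\in A$ let $L_c:=\{a\in A; a<c\}$. The bound on the rank has the following consequence:
\begin{equation}\label{eq-R}
\text{if } S\seb A\bac L_c \text{ and } |S|\geq3, \text{ then } S \text{ wins iff } S\cup L_c \text{ wins.}
\end{equation}
Indeed, a minimal winning subset of $S\cup L_c$ lies below the three strongest members of $S$ in the shift order. This will allow us to ignore how the weak players of a trade are balanced.

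\begin{definition}
A {\em weak trade at $c$} of length $k$ consists of sets $X_1,\ldots,X_k,Y_1,\ldots,Y_k\seb A\bac L_c$ such that every $X_i\cup L_c$ wins, every $Y_j$ loses, some $Y_j$ has at least three members, and
\begin{equation}\label{eq-dom}
\sum_i h_s(X_i)\leq\sum_j h_s(Y_j)\qquad\text{for all } s\geq c.
\end{equation}
The {\em edge} of a set is the pair formed by its two strongest members. The weak trade is {\em graphic} if each of its sets is a pair or a triple, each triple contains $c$, and each player lies in as many $X$-edges as $Y$-edges.
\end{definition}

\begin{lemma}\label{lem-graphic}
If $\Gamma$ is not weighted, then it has a weak trade, and some weak trade of minimum length is graphic.
\end{lemma}

\begin{proof}
Take a trade that does not involve player $1$. Some $Y_j$ has at least two members. Otherwise, as no $X_i$ is empty, all the coalitions would be singletons, and one of them would both win and lose. Adding player $1$ to this $Y_j$ gives a weak trade at $1$.

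Choose a weak trade with $k$ minimum, then with $c$ maximum, and then with $\sum_i\sum_{a\in X_i}a$ minimum. By (\ref{eq-R}) the set $L_c$ loses, so no $X_i$ is empty. By the last choice and the bound on the rank, $|X_i|\leq3$.

\smallskip\noindent{\em The losing sets.}
No $Y_j$ has three members above $c$, since deleting $c$ from all the sets would then give a weak trade at $c+1$. Suppose that $|Y_j|\leq1$. Let $u$ be the strongest player in $X_1\cup\cdots\cup X_k$, and delete $Y_j$ together with an $X_i$ containing $u$. Inequality (\ref{eq-dom}) survives: for $s\leq u$ we have $h_s(X_i)\geq h_s(Y_j)$, and for $s>u$ its left side is zero. This contradicts the choice of $k$. So every $Y_j$ is a pair, or a triple containing $c$.

\smallskip\noindent{\em The winning sets.}
Suppose first that some $X_i$ is a triple $\{a,b,t\}$, with $a>b>t$. It wins by (\ref{eq-R}). On the other hand, $\{a,b\}\cup L_t$ loses. For $t=c$ this follows from the minimality of $X_i$. For $t>c$, minimality shows that $\{a,b,t-1\}$ loses, and we apply (\ref{eq-R}) at $t-1$.

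Call a player $u\geq t$ {\em heavy} if $\{u\}\cup L_t$ wins. Players stronger than a heavy player are heavy, and $a,b,t$ are not heavy. If $u$ is heavy then $\{u,t\}$ wins, since otherwise
\[
\{u\}\cup L_t,\ \{a,b,t\}\qquad\text{and}\qquad\{u,t\},\ \{a,b\}\cup L_t
\]
form a trade of length two. Hence a losing set with at least two members outside $L_t$ has no heavy member.

Let $\omega$ give weight $2$ to the heavy players, $0$ to those of $L_t$, and $1$ to the rest. It is a sum of at most two functions $h_s$, so (\ref{eq-dom}) gives $\sum_l\omega(X_l)\leq\sum_j\omega(Y_j)$. Each $X_l\cup L_t$ wins, so $\omega(X_l)\geq2$, and $\omega(X_i)=3$. If $t>c$, then each $Y_j$ has at most two members outside $L_t$, so $\omega(Y_j)\leq2$, a contradiction. Thus $t=c$. Then no $Y_j$ has a heavy member, and by (\ref{eq-dom}) no $X_l$ has one. So $|X_l|=\omega(X_l)\geq2$ for all $l$.

Suppose now that no $X_i$ is a triple. If $X_i=\{u\}$, then $u\neq c$, because $\{c\}\cup L_c$ loses by (\ref{eq-R}) applied to a triple $Y_j$. Replace each such $X_i$ by $\{u,c\}$. This affects (\ref{eq-dom}) only for $s=c$, where the left side becomes $2k$ and the right side is larger. In both cases, every $X_i$ is now a pair, or a triple containing $c$.

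\smallskip\noindent{\em The degrees.}
Let $x_a$ and $y_a$ count the $X$-edges and the $Y$-edges that contain $a$. Both sequences have sum $2k$. Suppose that they differ. Let $u$ be the strongest player with $x_u\neq y_u$, so that $y_u>x_u$ by (\ref{eq-dom}), and let $v<u$ be the strongest player with $x_v>y_v$. Then (\ref{eq-dom}) is strict for $v<s\leq u$.

If some $X$-edge contains $v$ but not $u$, replace $v$ by $u$ in its set. Otherwise $y_u>x_u\geq x_v>y_v$, so some $Y$-edge contains $u$ but not $v$, and we replace $u$ by $v$ in its set. This could fail only if $v=c$ and the set were a triple. But if $v=c$, then $\{u,c\}$ is one of the $X_i$, so by (\ref{eq-R}) no triple $Y_j$ contains $u$.

By regularity each replacement gives a weak trade, whose sets have the same form as before. It decreases the total slack in (\ref{eq-dom}), so we end with a graphic weak trade.\qed
\end{proof}

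Fix $c$. For $u,v\geq c$ write $u\dom v$ if, for every pair $S\seb A\bac(L_c\cup\{u,v\})$ such that $S\cup\{v\}$ wins, $S\cup\{u\}$ wins too.

\begin{lemma}\label{lem-dom}
The relation $\dom$ is reflexive and transitive. If $\{u,r\}$ and $\{r,v\}$ are pairs in $A\bac L_c$ such that $\{u,r\}\cup L_c$ wins and $\{r,v\}$ loses, then $u\dom v$.
\end{lemma}

\begin{proof}
Reflexivity is clear. Let $u\dom t\dom v$ with $u,t,v$ distinct, and let $S\cup\{v\}$ win, where $u,v\notin S$. If $t\notin S$, replace $v$ by $t$ and then $t$ by $u$. If $t\in S$, replace $t$ by $u$ and then $v$ by $t$. In both cases $S\cup\{u\}$ wins.

For the second statement, suppose that $S\cup\{v\}$ wins and $S\cup\{u\}$ loses. By (\ref{eq-R}),
\[
S\cup\{v\},\ \{u,r\}\cup L_c\qquad\text{and}\qquad S\cup\{u\}\cup L_c,\ \{r,v\}
\]
form a trade of length two, a contradiction.\qed
\end{proof}

It remains to shorten an alternating closed walk, in the spirit of the representation theory of two nested threshold relations \cite{DF69}. The {\em subgame} on $B\seb A$ is $(B,\cW\cap\cP(B))$.

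\begin{theorem}\label{thm-three}
For a simple game of rank at most three, the following are equivalent:
\begin{enumerate}
\item it is weighted;
\item all its subgames on at most six players are weighted;
\item it has no trade of length two.
\end{enumerate}
In particular, for such games weightedness can be decided from $\mu(\cW)$ in logarithmic space.
\end{theorem}

\begin{proof}
The first condition clearly implies the second. In a trade of length two we may shrink the winning coalitions to minimal ones, and remove the same players from the losing coalitions. At most six players remain. So the second condition implies the third, and the third can be tested in logarithmic space.

Suppose that the third condition holds but the game is not weighted. Take a graphic weak trade of minimum length. By (\ref{eq-dom}) with $s=c$, it has at least as many $Y$-triples as $X$-triples, and it has at least one $Y$-triple. The $X$-triples win, by (\ref{eq-R}).

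Since the degrees agree, the edges can be partitioned into closed walks that alternate between $X$-edges and $Y$-edges. One of these walks has at least one $Y$-triple, and at least as many $Y$-triples as $X$-triples. Its sets form a weak trade, so by minimality it uses all the edges. Call a subwalk of even length a {\em stretch} if all its sets are pairs. By Lemma \ref{lem-dom}, a stretch that leaves $u$ by an $X$-edge and ends at $v$ gives $u\dom v$. The same holds for an empty stretch. There are three cases.

\smallskip\noindent{\em There is no $X$-triple.}
Keep one $Y$-triple $\{a,b,c\}$, and delete $c$ from the other triples. The rest of the walk consists of a stretch from $a$ to some $u$, followed by an $X$-edge $\{u,b\}$. So $a\dom u$. As $\{u,b\}\cup L_c$ wins and $\{a,b,c\}\cup L_c$ loses, $u\notin\{a,c\}$. By (\ref{eq-R}) the triple $\{u,b,c\}$ wins. Hence $\{a,b,c\}$ wins, a contradiction.

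\smallskip\noindent{\em There is exactly one triple on each side.}
Call them $Y=\{u,u',c\}$ and $X=\{v,v',c\}$. They are joined by two stretches, so we may assume $u\dom v$ and $u'\dom v'$. If their edges are disjoint, then two replacements turn $X$ into $Y$, and so $Y$ wins. If the edges share one player, then by transitivity the member of $Y\bac X$ is in relation $\dom$ to the member of $X\bac Y$, and again $Y$ wins. If the edges coincide, then $X=Y$. Each case is contradictory.

\smallskip\noindent{\em There are an $X$-triple and at least two $Y$-triples.}
Suppose that an $X$-triple $\{u,r,c\}$ and a $Y$-triple $\{v,r,c\}$ share a player $r>c$. By regularity $u>v$, so deleting both sets preserves (\ref{eq-dom}) and gives a shorter weak trade.

Otherwise, take a $Y$-triple $Y$ and an $X$-triple $X$ with no triple between them on the walk. They are joined by a nonempty stretch from some $u\in Y\bac\{c\}$ to some $v\in X\bac\{c\}$. So $u\dom v$, and $v\notin Y$. Delete the stretch and replace $u$ by $v$ in $Y$. The new triple loses and the degrees still agree, so again we have a shorter weak trade. This contradiction ends the proof.\qed
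\end{proof}

%----------------------------------
\section{Games of rank four and majority games}

\begin{definition}
{\em Linear feasibility} is the problem of deciding whether a system $Mx\leq b$ with integer coefficients has a real solution. A system is given by its nonzero coefficients. Its {\em size} is the number of rows and variables plus the sum of $\lceil\log_2(1+|a|)\rceil$ over all coefficients $a$.

A {\em conic system} has the form $x>0$, $Mx>0$. It is a {\em three-term system} if each row reads $x_a+x_b>x_c$ or $x_a+x_b<x_c$, with $a,b,c$ distinct.
\end{definition}

{\em Nearly linear} time means $\ell(\log\ell)^{O(1)}$ steps of a random access machine on inputs of size $\ell$. An algorithm is {\em strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of integers in the input, and all the numbers it uses have polynomial length. The following normal forms rely on standard arguments; compare \cite{Ita78}.

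\begin{lemma}\label{lem-normal}
\begin{enumerate}
\item Linear feasibility reduces to the feasibility of conic systems, with a linear increase in size.
\item There is also a strongly polynomial reduction to conic systems with at least two rows, none of them zero.
\item For every conic system of size $\ell$ one can construct a three-term system of size $O(\ell)$ whose solution set projects onto that of the conic system.
\end{enumerate}
The first and third constructions can be done in nearly linear time, and also in logarithmic space.
\end{lemma}

\begin{proof}
Let $Mx\leq b$ have $m\geq1$ rows and size $\ell$. The product $\Delta\leq2^\ell$ of $1+|a|$ over all coefficients bounds the absolute value of every subdeterminant of $(M,b)$. If the system is infeasible, Farkas' lemma and Cramer's rule give $y$ with $0\leq y_i\leq\Delta$, $yM=0$ and $yb=-1$. So for $0<\eps\leq1/(m\Delta)$ the system is feasible iff $Mx<b+\eps\mathbf{1}$ is. Hence it is feasible iff
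\[
M(x^+-x^-)<bt+t'\mathbf{1},\qquad t>m\Delta\,t'
\]
has a solution in positive variables. This proves the second statement. For the first, replace the last inequality by $t_{i-1}>2t_i$ for $1\leq i\leq2\ell$, where $t_0=t$ and $t_{2\ell}=t'$.

For the third, write each row as $Px>Nx$ with $P,N$ nonnegative and nonzero, adding $x_1$ to both sides if needed. By Horner's rule in base two, all these forms are computed from the variables by $O(\ell)$ additions in total. For each addition $u+v$ in the computation of a form $Px$, introduce a positive variable $w<u+v$ to stand for its result. For the forms $Nx$ use $w>u+v$ instead. Then require the result for $Nx$ to be less than the result for $Px$. To keep the variables of each inequality distinct, replace every use of a variable $u$ by a fresh copy $u'<u$, respectively $u'>u$. Finally, write each comparison $u<v$ as $u+e<v$ with a fresh variable $e$.

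The new inequalities imply the old ones. Conversely, a solution of the old ones extends to the new variables, by taking each estimate close enough to the value it stands for. Both constructions only scan the binary digits of the input and number the new variables.\qed
\end{proof}

We now translate a three-term system into a game. Each unknown will be the difference between the weights of two neighbouring players. As in the magic square games of \cite{TZ95}, most coalitions are decided by coarse weights, and the information lies in how the ties are broken.

\begin{definition}\label{def-game}
Let $\Sigma$ be a three-term system with variables $x_1,\ldots,x_d$ and $m\geq1$ inequalities. The game $\Gamma(\Sigma)$ has $2d+6m$ players. In increasing order, they are:
\begin{itemize}
\item the players $r_{i,g}$ of {\em class} $0$, for $1\leq i\leq m$ and $g\in\{0,1,2\}$, in lexicographic order;
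\item the players $v_{j,e}$ of class $1$, for $1\leq j\leq d$ and $e\in\{0,1\}$, in lexicographic order;
\item the players $t_{j,i}$ of class $3$, one for each occurrence of a variable $x_j$ in an inequality $i$, in decreasing lexicographic order of $(j,i)$.
\end{itemize}
Coalitions of at least four players win, and those of at most two lose. A triple wins if its classes add up to more than $4$, and loses if they add up to less. The remaining triples have the form $\{t_{j,i},v_{j',e},r_{i',g}\}$. Such a triple wins if $(j',i')$ is lexicographically greater than $(j,i)$, and loses if it is smaller.

The six triples with $(j',i')=(j,i)$ form the {\em cell} of $t_{j,i}$. One of them wins iff $g\geq g_e$, where $(g_0,g_1)$ is given by the following table. The last column is explained in Lemma \ref{lem-cell}.
\begin{flushleft}
\begin{tabular}{|c|c|c|l|}\hline
\ inequality $i$\ \ & \ $j$\ \ & \ $(g_0,g_1)$\ \ & \ condition\\\hline
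 & $a$ & $(2,0)$ & \ $x_a>\delta_1$\\
\ $x_a+x_b>x_c$\ \ & $b$ & $(3,1)$ & \ $x_b>\delta_2$\\
 & $c$ & $(2,1)$ & \ $x_c<\delta_1+\delta_2$\ \ \\\hline
 & $a$ & $(1,1)$ & \ $x_a<\delta_1$\\
\ $x_a+x_b<x_c$\ \ & $b$ & $(2,2)$ & \ $x_b<\delta_2$\\
 & $c$ & $(3,0)$ & \ $x_c>\delta_1+\delta_2$\ \ \\\hline
\end{tabular}
\end{flushleft}
\end{definition}

Although a cell decides six coalitions, it imposes only one inequality.

\begin{lemma}\label{lem-cell}
Let $x_j,\delta_1,\delta_2>0$ and $(D_0,D_1,D_2):=(0,\delta_1,\delta_1+\delta_2)$. The condition in the table holds iff there is a $\theta$ such that $D_g+ex_j>\theta$ for the winning triples of the cell and $D_g+ex_j<\theta$ for the losing ones.
\end{lemma}

\begin{proof}
Put $D_{-1}:=-\infty$ and $D_3:=+\infty$. Such a $\theta$ exists iff
$\min(D_{g_0},D_{g_1}+x_j)>\max(D_{g_0-1},D_{g_1-1}+x_j)$.
Since $D$ is increasing, this says that $D_{g_0-1}-D_{g_1}<x_j<D_{g_0}-D_{g_1-1}$. In each row of the table one of these two bounds is automatic, and the other is the stated condition.\qed
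\end{proof}

\begin{theorem}\label{thm-univ}
The game $\Gamma(\Sigma)$ is regular and strong, and has rank four. It has at most $12m+5$ shift-minimal winning coalitions, which can be listed in nearly linear time. As $(q,p)$ ranges over its strict threshold criteria, the vector
\[
x_j:=p(v_{j,1})-p(v_{j,0})\qquad(1\leq j\leq d)
\]
ranges exactly over the solutions of $\Sigma$. In particular, $\Gamma(\Sigma)$ is weighted iff $\Sigma$ is feasible.
\end{theorem}

\begin{proof}
The four weakest players form a minimal winning coalition, so the rank is four. The game is strong because it has more than six players. For regularity, replace a member of a winning triple by a stronger player. If the class changes, the sum of the classes becomes greater than $4$. If not, only a sum equal to $4$ needs attention. Then either $(j',i')$ increases, or $(j,i)$ decreases, or one of $g$ and $e$ increases. As $g_0\geq g_1$, the triple still wins.

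Every winning coalition lies, in the shift order, above one of the following: the four weakest players; the weakest triple with classes $113$, $033$, $133$ or $333$; or one of the triples
\[
\{t_{j,i},v_{j+1,0},r_{1,0}\},\qquad\{t_{j,i},v_{j,0},r_{i+1,0}\},\qquad\{t_{j,i},v_{j,e},r_{i,g_e}\}\quad(e=0,1)
\]
whose members exist. These are at most $12m+5$ winning coalitions. Each has at most four immediate predecessors in the shift order, and it is shift-minimal iff they all lose.

Let $(q,p)$ be a strict criterion, so that $x>0$. For inequality $i$ put $\delta_g:=p(r_{i,g})-p(r_{i,g-1})>0$, for $g=1,2$. The number $\theta:=q-p(t_{j,i})-p(v_{j,0})-p(r_{i,0})$ separates the cell of $t_{j,i}$. By Lemma \ref{lem-cell} the three conditions of inequality $i$ hold, and together they imply that inequality.

Conversely, let $x$ solve $\Sigma$. For each inequality $i$, choose $\delta_1,\delta_2>0$ close to $x_a,x_b$ so that its three conditions hold. Let $D_{i,g}$ and $\theta_{j,i}$ be given by Lemma \ref{lem-cell}. Put
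\begin{equation}\label{eq-weights}
\begin{aligned}
p(r_{i,g})&:=K+i+\eps D_{i,g}, & p(v_{j,e})&:=K+H+mj+\eps ex_j,\\
p(t_{j,i})&:=K+3H-mj-i-\eps\theta_{j,i},\qquad & q&:=3K+4H,
\end{aligned}
\end{equation}
where $\eps>0$ is small, $H$ is large, and $K$ is much larger than $H$. These weights are strictly increasing. The choice of $K$ classifies correctly all coalitions other than triples. The choice of $H$ does so for the triples whose classes do not add up to $4$. For the remaining triples,
\[
p(\{t_{j,i},v_{j',e},r_{i',g}\})-q=m(j'-j)+(i'-i)+\eps(D_{i',g}+ex_{j'}-\theta_{j,i}).
\]
Since $|i'-i|<m$, this has the required sign outside the cells. Inside the cells it has the required sign by the choice of $\theta_{j,i}$. So $(q/\eps,p/\eps)$ is a strict criterion that yields $x$. The last statement follows from Lemma \ref{lem-strict}.\qed
\end{proof}

\begin{theorem}\label{thm-P}
Given $\mu(\cW)$, the following problems are $P$-complete under logarithmic space reductions:
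\begin{enumerate}
\item deciding whether the game is weighted, even if it is regular, strong and of rank four;
\item deciding whether it is a majority game, even if it is regular and decisive.
\end{enumerate}
\end{theorem}

\begin{proof}
Both problems are in $P$ \cite{PS85,PR13}. Linear feasibility is $P$-hard under logarithmic space reductions \cite{DLR79}. By Lemma \ref{lem-normal}, so is the feasibility of a three-term system $\Sigma$. Inspecting the coalitions of at most four players, we list in logarithmic space the minimal winning and the maximal losing coalitions of $\Gamma(\Sigma)$. These also give the minimal winning coalitions of its completion. Now apply Theorem \ref{thm-univ} and Lemma \ref{lem-compl}.\qed
\end{proof}

The examples of \cite{TZ95} and \cite{GS11} show that the shortest trade of a game with $n$ players can have length $\Omega(\sqrt n)$ and $\Omega(n)$, respectively. It can in fact be exponential, already in rank four.

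\begin{corollary}\label{cor-trade}
For infinitely many $n$ there is a regular game of rank four with $n$ players that is not weighted, and all of whose trades have length $2^{\Omega(n)}$. The same holds with ``decisive'' in place of ``of rank four''.
\end{corollary}

\begin{proof}
For $s\geq4$ take variables $y_1,\ldots,y_s$, $z_3,\ldots,z_s$ and $w$, and write $z_1:=y_1$, $z_2:=y_2$. Let $\Sigma$ be
\[
y_i+y_{i+1}<y_{i+2},\qquad z_i+z_{i+1}>z_{i+2}\qquad(1\leq i\leq s-2),\qquad y_s+w<z_s.
\]
The two chains force $y_s>z_s$, so $\Gamma(\Sigma)$ is not weighted. It has $16s-20$ players. Let $T$ be the cell of $z_s$ in the last inequality, and let $T'$ be the cell of $y_3$ in $y_1+y_2<y_3$.

For any positive values of the variables and of the $\delta$'s, and any $\theta$'s, formula (\ref{eq-weights}) classifies correctly all coalitions outside the cells. Define the {\em margin} of a coalition $X$ as $(p(X)-q)/\eps$ if it wins, and as $(q-p(X))/\eps$ if it loses. The margins of the coalitions of a trade add up to zero.

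All the cell conditions other than that of $T$ can be met together, and then all margins outside $T$ are positive. So every trade contains a triple of $T$.

Next take $y_1=y_2=y_3=1$, take $w$ small, and satisfy all the other inequalities of the two chains almost with equality. Then $y_s$ and $z_s$ are close to the Fibonacci numbers $F_{s-1}$ and $F_s$. In the last inequality take $\delta_1+\delta_2$ close to $y_s$, and in $T$ take $\theta$ halfway between $\delta_1+\delta_2$ and $z_s$. Every triple of $T$ then has margin at least $F_{s-2}/3$. In $y_1+y_2<y_3$ take $\delta_1=\delta_2=2$, and in $T'$ take $\theta=0$. The margins in $T'$ are at least $-5$, and all other margins can be made positive. So a trade of length $k$ satisfies $0\geq F_{s-2}/3-10k$.

For the completion, extend both weight functions by (\ref{eq-compl}). Then $S\cup\{\alpha\}$ has the margin of $S$, $S\cup\{\beta\}$ has the margin of $A\bac S$, and the other coalitions have positive margins. So the same argument applies.\qed
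\end{proof}

%----------------------------------
\section{Economic specifications and linear programming}

The game $\Gamma(\Sigma)$ has polynomially many minimal winning coalitions, but only linearly many shift-minimal ones. So the measure advocated in \cite{PR13} allows a finer comparison with linear programming. We also consider the still shorter specification by types of \cite{CF96}.

\begin{definition}
Let the players of a regular game be divided into consecutive {\em types} $1,\ldots,t$, in increasing order of strength, where type $s$ consists of $n_s\geq1$ interchangeable players. Players of different types may also be interchangeable. The {\em profile} of a coalition is the vector $x$ in which $x_s$ counts its members of type $s$. Let $h_s(x):=x_s+\cdots+x_t$, and write $x\preceq y$ if $h_s(x)\leq h_s(y)$ for all $s$.

The {\em condensed form} of the game consists of the numbers $n_s$ and the set $R$ of $\preceq$-minimal winning profiles, all written in binary.
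\end{definition}

If all $n_s=1$, then $R$ is $\mu'(\cW)$. The vectors $h(x)$ are the integer vectors with $0\leq h_s-h_{s+1}\leq n_s$, where $h_{t+1}:=0$. They are closed under componentwise minimum and maximum, which gives lattice operations $\wedge$ and $\vee$ on profiles.

A {\em predecessor} of $r$ is a profile obtained by decreasing one coordinate of $h(r)$ by one. If $x\prec r$, then $x$ lies below some predecessor of $r$. Indeed, the largest $s$ with $h_s(x)<h_s(r)$ has $r_s>0$. We may decrease $h_s(r)$ unless $s>1$ and $r_{s-1}=n_{s-1}$. In that case $h_{s-1}(x)<h_{s-1}(r)$ and $r_{s-1}>0$, and we repeat the argument with $s-1$.

By the proof of Lemma \ref{lem-strict}, a weighted game in condensed form has a criterion with one weight $p_s$ per type, with $0<p_1<\cdots<p_t$, and with no profile of weight $q$. Putting $p_0:=0$, the weight $p(x)=\sum_s(p_s-p_{s-1})h_s(x)$ is monotone and satisfies $p(x\wedge y)+p(x\vee y)=p(x)+p(y)$.

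A regular game can have exponentially many maximal losing profiles compared with $|R|$ \cite{PR13}. For weighted games the intersection inequality of \cite{KBEGM07} rules this out. The next lemma shows that a few easily found losing profiles suffice to test weightedness.

\begin{lemma}\label{lem-local}
Let $C$ be a set of $\preceq$-maximal losing profiles such that every predecessor of every $r\in R$ lies below a member of $C$. Then the game is weighted iff the following system is feasible:
\begin{equation}\label{eq-LP}
p_s\geq p_{s-1}+1\quad(1\leq s\leq t),\qquad p(r)\geq q+1\quad(r\in R),\qquad p(c)\leq q-1\quad(c\in C).
\end{equation}
\end{lemma}

\begin{proof}
If the game is weighted, scale a criterion as above. Conversely, let $(q,p)$ solve (\ref{eq-LP}). All winning profiles have weight greater than $q$. Suppose that a losing profile $x$ has $p(x)\geq q$, and choose $r\in R$ maximizing $p(r\wedge x)$. Since $r\wedge x\prec r$, some $c\in C$ lies above $r\wedge x$. Since $p(c)<p(x)$, we have $c\vee x\succ c$. So $c\vee x$ wins, and lies above some $r'\in R$. Then
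\[
p(r'\wedge x)=p(r')+p(x)-p(r'\vee x)>p(c)+p(x)-p(c\vee x)=p(c\wedge x)\geq p(r\wedge x),
\]
contrary to the choice of $r$.\qed
\end{proof}

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE A regular game in condensed form.
\ENSURE A linear system that is feasible iff the game is weighted.
\STATE List the predecessors of the members of $R$;
\STATE Extend each of them to a $\preceq$-maximal losing profile, and collect the results in $C$;
\STATE \textbf{Return} the system (\ref{eq-LP}).
\end{algorithmic}
\caption{WeightSystem}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm-linear}
Fix $r\geq4$. Consider regular games of rank at most $r$, given by the lists of members of their shift-minimal winning coalitions, with size $n+|\mu'(\cW)|$. Weightedness of these games and linear feasibility reduce to each other in nearly linear time, with a linear increase in size.
\end{theorem}

\begin{proof}
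Lemma \ref{lem-normal} and Theorem \ref{thm-univ} give one reduction. For the other we implement Algorithm \ref{alg}. Each member of $\mu'(\cW)$ has at most $r$ predecessors. Describe a coalition $X$ by its $r$ strongest members $a_1(X),\ldots,a_r(X)$, in decreasing order and padded with zeros. It wins iff some $Z\in\mu'(\cW)$ has $a_k(Z)\leq a_k(X)$ for all $k\leq r$.

Given a losing $X$, for $k=1,\ldots,r$ in turn, raise $a_k(X)$ as far as possible while $X$ remains a losing coalition. Then add all players below $a_r(X)$. The result is a shift-maximal losing coalition. Step $k$ needs only the minimum of $a_k(Z)$ over those $Z\in\mu'(\cW)$ with $a_l(Z)\leq a_l(X)$ for all $l\neq k$. This is an orthogonal range minimum query in fixed dimension. It takes polylogarithmic time after nearly linear preprocessing \cite{GBT84}.

Finally, introduce variables $S_a$ with $S_0=0$ and $S_a=S_{a-1}+p_a$. Every inequality of (\ref{eq-LP}) can then be written with $O(r)$ nonzero coefficients, all equal to $\pm1$.\qed
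\end{proof}

For systems with coefficients $0,\pm1$, strongly polynomial algorithms exist \cite{Tar86}. In condensed form, however, large numbers occur as multiplicities, and we now show that they can represent an arbitrary matrix. The construction uses pairs of neighbouring types that are compared lexicographically. It adapts the embedding of simple games into regular games from \cite[Section 5]{PR13}.

\begin{theorem}\label{thm-strong}
The following problems reduce to one another in strongly polynomial time:
\begin{enumerate}
\item linear feasibility;
\item deciding whether a regular game in condensed form is weighted;
\item deciding whether a regular game in condensed form, promised to be decisive, is a majority game.
\end{enumerate}
So either all of them have strongly polynomial algorithms, or none does.
\end{theorem}

\begin{proof}
The third problem is a special case of the second.

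\smallskip\noindent{\em From games to systems.}
We implement Step 2 of Algorithm \ref{alg}. Let $h$ be the vector of a losing profile. For $s=t,\ldots,1$ in turn, replace $h_i$ by $\max(h_i,k)$ for all $i\leq s$, where $k\leq h_{s+1}+n_s$ is the largest integer for which the profile remains losing. This yields the lexicographically greatest losing vector above $h$, read from coordinate $t$ downwards, and so a maximal one. A member $r$ of $R$ restricts $k$ only if $h_i(r)\leq h_i$ for all $i>s$. In that case it requires $k<\max\{h_i(r); i\leq s,\ h_i(r)>h_i\}$. So the algorithm is strongly polynomial.

\smallskip\noindent{\em From systems to games.}
By Lemma \ref{lem-normal} we may start from a conic system with $d$ variables and $m\geq2$ nonzero rows. Write row $i$ as $P_ix>N_ix$, where $P_i\neq N_i$ are vectors of positive integers. Let $B$ be an integer greater than all their entries.

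The game has $d+m$ {\em blocks} of players, in increasing order of strength. Each block consists of a {\em low} type followed by a {\em high} type, each with $B$ players. Above the blocks there are $2m$ {\em leaders} $i^+$ and $i^-$, for $1\leq i\leq m$, each forming its own type. Each leader $k$ has a {\em demand} $c^k\in\mathbb{N}^{d+m}$. It is $(P_i,\mathbf{e}_i)$ for $i^+$ and $(N_i,\mathbf{e}_i)$ for $i^-$, where $\mathbf{e}_i$ denotes a unit vector. The demands are distinct. We compare such vectors lexicographically, starting from the strongest block, and order the leaders so that stronger leaders have smaller demands.

A coalition with at least two leaders wins, and a coalition with none loses. Consider a coalition whose only leader is $k$, and let $\sigma_l$ count its members in block $l$. It wins if $\sigma$ is greater than $c^k$, and loses if $\sigma$ is smaller. If $\sigma=c^k$ and $k=i^\pm$, let $g\in\mathbb{N}^d$ count its high players in the first $d$ blocks, and let $e\in\{0,1\}$ count those in block $d+i$. Then:
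\begin{itemize}
\item for $k=i^-$, it wins iff $e=1$;
\item for $k=i^+$, it wins iff $g=P_i$, or $e=1$ and $g\neq0$.
\end{itemize}

This game is regular. Adding a leader, or replacing a block player by a leader, gives a winning coalition two leaders. Adding a block player, or shifting one to a stronger block, increases $\sigma$. Shifting the leader decreases the demand. A shift inside a block does not change $\sigma$, and cannot decrease $g$ or $e$. The game is strong because there are at least four leaders.

Suppose that it is weighted. Take a criterion that is constant on types and strictly increasing between them. Let $(x_1,\ldots,x_d,y_1,\ldots,y_m)>0$ be the differences between the high and the low weights of the blocks. With leader $i^-$, the pair $(g,e)=(0,1)$ wins and $(N_i,0)$ loses. With leader $i^+$, the pair $(P_i,0)$ wins and $(0,1)$ loses. Hence $N_ix<y_i<P_ix$, and $x$ solves the conic system.

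Conversely, let $x$ solve it, and let $\xi:=\min_lx_l$. Choose $y_i$ with $\max(N_ix,P_ix-\xi)<y_i<P_ix$, and consider the value $gx+ey_i$. For $i^-$ it is at least $y_i$ on the winning pairs and at most $N_ix$ on the losing ones. For $i^+$ it is at least $P_ix$ on the winning pairs and at most $y_i$ on the losing ones. Scale $z:=(x,y)$ so that $B\sum_lz_l<1$. Then for each leader $k$ some $\theta_k\in(0,1)$ strictly separates these values.

Put $K:=2B+1$. Give weight $K^l$ to the low players of block $l$, weight $K^l+z_l$ to its high players, and weight $q-\sum_lc^k_lK^l-\theta_k$ to leader $k$. For a large quota $q$, the coalitions with no leader or with several are classified correctly. Since $|\sigma_l-c^k_l|<K$, so are those with one leader and $\sigma\neq c^k$. The remaining coalitions are classified correctly by the choice of $\theta_k$. So the game is weighted iff the conic system is feasible.

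Finally we compute its condensed form. Every winning profile lies above one of the following winning profiles:
\begin{itemize}
\item the two weakest leaders;
\item for a leader $k$ and a block $l$: the leader, its demand in the blocks above $l$, and $c^k_l+1$ players of block $l$, with all block players low;
\item those with $\sigma=c^k$, where $(g,e)=(0,1)$ for $k=i^-$, and $(g,e)$ is $(P_i,0)$ or some $(\mathbf{e}_l,1)$ for $k=i^+$.
\end{itemize}
Every losing profile lies below one of the following losing profiles:
\begin{itemize}
\item all the block players;
\item for a leader $k$ and a block $l$ with $c^k_l\geq1$: the leader, its demand in the blocks above $l$ and $c^k_l-1$ players of block $l$, with these block players high, together with all players of the weaker blocks;
\item those with $\sigma=c^k$, where $(g,e)=(N_i,0)$ for $k=i^-$, and $(g,e)$ is $(0,1)$ or some $(P_i-\mathbf{e}_l,0)$ for $k=i^+$.
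\end{itemize}
Both lists have $O(m(d+m))$ members. By Lemma \ref{lem-compl} they give a list of winning profiles of the completion that includes all the minimal ones, and pairwise comparisons remove the others. So we obtain the condensed form of the completion in strongly polynomial time. The completion is regular and decisive, and it is weighted iff the conic system is feasible. This reduces the first problem to the third.\qed
\end{proof}

%----------------------------------
\section{Conclusions}

The complexity of weightedness changes between rank three and rank four. Up to rank three, a game that is not weighted shows this on six players, by a trade of length two. From rank four onwards, the shortest trade can be exponentially long, and deciding whether one exists is as hard as linear feasibility.

Regularity and decisiveness do not remove this difficulty. In particular, the linear programming steps of \cite{PS85} and \cite{PR13} cannot be replaced by an $NC$ algorithm unless $NC=P$. This does not exclude a sequential combinatorial algorithm, but by Theorems \ref{thm-linear} and \ref{thm-strong} such an algorithm for the economic specifications would solve arbitrary systems of linear inequalities.

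Two questions remain. First, the decisive games in our reductions have some large minimal winning coalitions, and we do not know the complexity of recognizing majority games whose rank is logarithmic in the number of players. Second, Theorem \ref{thm-three} gives no explicit weights, and it would be useful to have a direct procedure that finds the smallest integer weights of a weighted game of rank three.

%----------------------------------
\end{document}
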